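\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}

\title{Sharp limits of log-convexity for noncentral gamma sums and Gaussian quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt and Ouimet classified one-sided log-convexity for differences of two independent noncentral gamma variables, and log-convexity for sums that are central or have a common scale. We determine how far these results extend. We work with log-convexity of order $r\ge2$, which asks that the $r\times r$ Hankel matrix of derivatives be positive semidefinite. A sum of two terms with unequal scales has this property exactly when the total shape is at most one, the term of larger scale is central, and the other noncentrality does not exceed a positive threshold. For total shape one, the threshold is given by the first positive zero of a Hankel determinant of Laguerre polynomials and decays like $r^{-2}$. For smaller total shape it decays like $r^{-1}$. Even for ordinary log-convexity, the classification cannot be expressed by finitely many polynomial inequalities. For signed sums of any length, we find all shapes for which some choice of the other parameters gives log-convexity of order $r$ on $(0,\infty)$. In particular, an indefinite quadratic form has a log-convex density on $(0,\infty)$ under some nondegenerate normal law if and only if its signature is not $(3,1)$, $(3,2)$ or $(3,3)$.
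\end{abstract}

\section{Introduction}\label{sec:intro}

A random variable $G$ has the noncentral gamma law $\Gamma(a,b,\lambda)$, with shape $a>0$, scale $b>0$ and noncentrality $\lambda\ge0$, when
\begin{equation}\label{eq:mgf}
\EE[e^{zG}]=(1-bz)^{-a}\exp\Big(\frac{\lambda bz}{1-bz}\Big),\qquad \operatorname{Re}z<1/b.
\end{equation}
Its density on $(0,\infty)$ is $f_{a,b,\lambda}(x)=b^{-a}x^{a-1}e^{-\lambda-x/b}\,\Psi_a(\lambda x/b)$, where
\begin{equation}\label{eq:Psi}
\Psi_a(w)=\sum_{k=0}^\infty\frac{w^k}{k!\,\Gamma(a+k)}=w^{(1-a)/2}I_{a-1}(2\sqrt w).
\end{equation}
The square of an $N(\mu,\sigma^2)$ variable has law $\Gamma(1/2,2\sigma^2,\mu^2/(2\sigma^2))$. Quadratic forms in nondegenerate normal vectors are therefore signed sums of independent noncentral gamma variables. Exact and asymptotic formulas for two terms are given in \cite{GS}.

Let $G_i\sim\Gamma(a_i,b_i,\lambda_i)$, $i=1,2$, be independent. The density of $G_1$ is log-convex if and only if $\lambda_1=0$ and $a_1\le1$; see \cite{Yu} and \cite[Lemma 2.2]{GO}. Gaunt and Ouimet \cite{GO} proved that the same condition decides log-convexity on $(0,\infty)$ for $G_1-G_2$. They also treated $G_1+G_2$ when both terms are central or $b_1=b_2$. In those cases the density is log-convex if and only if $\lambda_1=\lambda_2=0$ and $a_1+a_2\le1$.

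All of these results follow one rule: the positive terms must be central and have total shape at most one. This rule makes the density completely monotone on $(0,\infty)$; see \cite{Bondesson} or Lemma \ref{lem:inv}. We ask how far each half of the rule can be relaxed. To measure this, we use the Hankel conditions of order $r=2,3,\dots$, which lead from log-convexity to complete monotonicity.

Theorem \ref{thm:sum} deals with centrality, and completes the log-convexity classification of sums of two terms at every order. The term of smaller scale may be noncentral, up to a threshold. Theorem \ref{thm:size} gives upper and lower bounds for this threshold that agree up to constant factors. The bounds show that the set of parameters giving a log-convex sum is not semialgebraic, whereas all the criteria for sums and differences in \cite{GO} are linear.

Theorem \ref{thm:shapes} deals with the total shape. Once there are three or more terms, the positive terms can have arbitrarily large total shape. For central variables, total positive shape above one is compatible with order $r$ only if the negative terms have total shape greater than $2r-2$, and this bound is sharp. With noncentrality the obstruction is different. For quadratic forms it depends on the number of positive eigenvalues modulo four (Corollary \ref{cor:signature}).

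Apart from \cite{GO}, the closest earlier result that we know is Hansen's criterion \cite{Hansen} for log-convexity of infinitely divisible densities. It yields a lower bound for the threshold when $r=2$. This bound turns out to be exact for $a_1+a_2=1$, but it can have the wrong order of magnitude otherwise; see Remark \ref{rem:Hansen}. The Laguerre determinants in Theorem \ref{thm:sum} are known from rational solutions of the fifth Painlev\'e equation \cite{BB,CD}. The scaling by $r^{-2}$ also occurs for the related positive Pollaczek--Jacobi weight \cite{CCF}. For the shape of central gamma differences near the origin, see \cite{KT}. To our knowledge, the three theorems are otherwise new. Section \ref{sec:results} contains the statements and Section \ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

Write $\partial=\rd/\rd x$, and let $\mathcal P_r$ be the space of real polynomials of degree less than $r$. Throughout, $r\ge2$. We call a smooth function $h$ on $(0,\infty)$ \emph{log-convex of order $r$}, and write $h\in\HH_r$, if the matrix $[h^{(i+j)}(x)]_{i,j=0}^{r-1}$ is positive semidefinite for every $x>0$. Equivalently,
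\[
P(-\partial)^2h(x)\ge0,\qquad P\in\mathcal P_r,\quad x>0.
\]
This is the infinitesimal counterpart of total positivity of order $r$ for the kernel $h(x+y)$; see \cite{Karlin}. For positive $h$, order two is ordinary log-convexity.

The class $\HH_r$ is a convex cone. It is invariant under $h(x)\mapsto e^{\beta x}h(\theta x)$ for $\beta\in\R$ and $\theta>0$, since this amounts to an affine substitution in $P$. It contains every completely monotone function, that is, every mixture of functions $e^{-tx}$ with $t\ge0$. Conversely, if $h\in\HH_r$ vanishes at infinity with all its derivatives, then integrating $h^{(2r-2)}\ge0$ gives
\begin{equation}\label{eq:monotone}
(-\partial)^jh\ge0,\qquad 0\le j\le 2r-2.
\end{equation}
Such a function is thus completely monotone if it is log-convex of every order.

Our general setting is the signed sum
\begin{equation}\label{eq:Q}
Q=\sum_{i=1}^mG_i-\sum_{j=1}^nG_j',\qquad A=\sum_{i=1}^ma_i,\qquad B=\sum_{j=1}^na_j',
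\end{equation}
where $m\ge1$, $n\ge0$, and the variables $G_i\sim\Gamma(a_i,b_i,\lambda_i)$ and $G_j'\sim\Gamma(a_j',b_j',\lambda_j')$ are independent. Let $p$ be the density of $Q$. Let $M(z)=\EE[e^{zQ}]$, continued to the upper half-plane by \eqref{eq:mgf}, with values on the real axis taken as limits from above. The first lemma collects standard facts.

\begin{lemma}[Inversion formula and end behaviour]\label{lem:inv}
The density $p$ has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\gamma$ run along the real axis from $0$ to $\infty$, passing above the points $1/b_i$ on small semicircles. For every real polynomial $R$ and $x>0$,
\begin{equation}\label{eq:inv}
R(-\partial)p(x)=\frac1\pi\im\int_\gamma R(z)e^{-zx}M(z)\,\rd z.
\end{equation}
On the real parts of $\gamma$, $\im M(t)=|M(t)|\sin\big(\pi\sum_{i:\,b_it>1}a_i\big)$. All derivatives of $p$ vanish at $+\infty$.
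\item If $n=0$, then $x^{1-A}p(x)$ extends to an entire function that is positive at $0$.
\item If $\lambda_1=\dots=\lambda_m=0$ and $A\le1$, then $p$ is completely monotone on $(0,\infty)$.
\item Let $b=\max_ib_i$. If $p$ is log-convex on $(0,\infty)$, then $e^{x/b}p(x)$ is nonincreasing there, and the $G_i$ of scale $b$ are central with total shape at most one.
\end{enumerate}
\end{lemma}

The next lemma is the reason why thresholds exist. Up to exponential factors and scaling, its kernel is the transition density of a squared Bessel process of dimension $2A$.

\begin{lemma}[Mixing over the noncentrality]\label{lem:mix}
Let $0<A\le1$ and $g\in\HH_r$. Suppose that $|g^{(j)}(z)|\le Cz^{A-1-j}e^{-\eta z}$ for $z>0$ and $0\le j\le2r-2$, where $C,\eta>0$. Then
\[
\mathcal Tg(x)=x^{A-1}\int_0^\infty\Psi_A(xz)g(z)\,\rd z
\]
belongs to $\HH_r$. If $A=1$ and the Laplace transform of $g$ is not rational, then the matrix $[(\mathcal Tg)^{(i+j)}(0)]_{i,j=0}^{r-1}$ is positive definite.
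\end{lemma}

We now classify sums of two terms. Equal scales give a single noncentral gamma law, so we may assume that $b_1>b_2$. As usual, $L_k^{(\alpha)}$ denotes the Laguerre polynomial.

\begin{theorem}[Log-convexity of noncentral gamma sums]\label{thm:sum}
For $r\ge2$ and $a_1,a_2>0$ with $a_1+a_2\le1$, there are numbers $\Lambda_r(a_1,a_2)\in(0,\infty)$ with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $G_i\sim\Gamma(a_i,b_i,\lambda_i)$, $i=1,2$, be independent, with arbitrary shapes and $b_1>b_2$. The density $p_+$ of $G_1+G_2$ is log-convex of order $r$ if and only if
\[
a_1+a_2\le1,\qquad\lambda_1=0,\qquad\lambda_2\le\Big(1-\frac{b_2}{b_1}\Big)\Lambda_r(a_1,a_2).
\]
\item If $a_1+a_2=1$, then $\Lambda_r(a_1,a_2)$ is the smallest positive zero of
\[
\ell\mapsto\det\big[L_{i+j}^{(-a_1)}(\ell)\big]_{i,j=0}^{r-1}.
\]
In particular, $\Lambda_2(a_1,1-a_1)=\sqrt{a_1}-a_1$.
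\end{enumerate}
\end{theorem}

We have no closed formula for the threshold when $a_1+a_2<1$. The following theorem gives its size. The notation $u\asymp v$ means that $u/v$ stays between two positive constants, which may depend on the parameters held fixed.

\begin{theorem}[Size of the threshold]\label{thm:size}
The thresholds satisfy the following estimates.
\begin{enumerate}[label={\rm(\roman*)}]
\item For fixed shapes with $a_1+a_2=1$, $\Lambda_r(a_1,a_2)\asymp r^{-2}$ as $r\to\infty$.
\item For fixed shapes with $a_1+a_2<1$, $\Lambda_r(a_1,a_2)\asymp r^{-1}$ as $r\to\infty$.
\item For fixed $r\ge2$ and $a_2\in(0,1)$, $\Lambda_r(a_1,a_2)\asymp1/\log(1/a_1)$ as $a_1\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two limits on the classification]\label{cor:limits}
The density $p_+$ is completely monotone if and only if $\lambda_1=\lambda_2=0$ and $a_1+a_2\le1$. The set of $(a_1,a_2,b_1,b_2,\lambda_1,\lambda_2)$ for which $p_+$ is log-convex is not semialgebraic: no finite Boolean combination of polynomial inequalities describes it.
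\end{corollary}

\begin{remark}\label{rem:Hansen}
Hansen \cite{Hansen} showed that an infinitely divisible density on $(0,\infty)$ with no drift and L\'evy density $k(x)/x$ is log-convex if $k$ is log-convex and $k(0+)\le1$. Take $\lambda_1=0$ and put $\ell=\lambda_2/(1-b_2/b_1)$. Up to scaling and an exponential factor, our sum has $k(x)=a_1+(a_2+\ell x)e^{-x}$, and
\[
kk''-(k')^2=a_1(a_2-2\ell+\ell x)e^{-x}-\ell^2e^{-2x}.
\]
Hansen's criterion therefore gives $\Lambda_2\ge\sqrt{a_1(a_1+a_2)}-a_1$. For $a_1+a_2=1$, this is the sufficiency half of the formula for $\Lambda_2$ above. For fixed $a_2$ and $a_1\downarrow0$, the bound has order $\sqrt{a_1}$, while the true order is $1/\log(1/a_1)$. Our proofs do not use this criterion.
\end{remark}

We turn to signed sums of any length. By Lemma \ref{lem:inv}(iii), shapes with $A\le1$ allow log-convexity of every order. The next theorem covers all other shapes.

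\begin{theorem}[Shapes that allow one-sided log-convexity]\label{thm:shapes}
Fix $r\ge2$ and the shapes in \eqref{eq:Q}, with $A>1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Suppose that all noncentralities vanish. Some choice of scales makes $p$ log-convex of order $r$ on $(0,\infty)$ if and only if
\[
\min_ia_i<1\qquad\text{and}\qquad B>2r-2.
\]
\item Some choice of scales and noncentralities makes $p$ log-convex of order $r$ on $(0,\infty)$ if and only if $\min_ia_i<1$, $B>0$, and
\[
\sin(\pi A)\ge0\qquad\text{or}\qquad A+B>2r-1.
\]
\end{enumerate}
\end{theorem}

The product of two correlated normal variables, treated in \cite{GO}, is a quadratic form of signature $(1,1)$. The last two corollaries concern the definite form in two variables and forms of general signature.

\begin{corollary}[Sum of two normal squares]\label{cor:plane}
Let $X\sim N(\mu_X,\sigma_X^2)$ and $Y\sim N(\mu_Y,\sigma_Y^2)$ be independent, with $\sigma_X>\sigma_Y>0$. The density of $X^2+Y^2$ is log-convex on $(0,\infty)$ if and only if
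\[
\mu_X=0\qquad\text{and}\qquad\frac{\mu_Y^2}{\sigma_Y^2}\le(\sqrt2-1)\Big(1-\frac{\sigma_Y^2}{\sigma_X^2}\Big).
\]
\end{corollary}

\begin{corollary}[Gaussian quadratic forms]\label{cor:signature}
Let $\Omega$ be a real symmetric matrix with $m\ge1$ positive and $n\ge1$ negative eigenvalues. Let $Z$ range over normal vectors with positive definite covariance, and let $p$ be the density of $Z^\top\Omega Z$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Some centred $Z$ gives $p\in\HH_r$ if and only if $m\le2$ or $n\ge4r-3$.
\item Some $Z$ gives $p\in\HH_r$ if and only if $m\not\equiv3\pmod4$ or $m+n\ge4r-1$.
\item Some $Z$ makes $p$ log-convex on both open half-lines if and only if $m\le2$ and $n\le2$.
\end{enumerate}
\end{corollary}

For ordinary log-convexity, part (b) excludes exactly the signatures $(3,1)$, $(3,2)$ and $(3,3)$. Part (a) shows that centred examples with more than two positive eigenvalues first occur in dimension eight, with signature $(3,5)$.

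\section{Proofs}\label{sec:proofs}

We write $\widehat h(s)=\int_0^\infty e^{-sx}h(x)\,\rd x$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma \ref{lem:inv}}

In the upper half-plane, $M$ is analytic and $|M(z)|\sim C|z|^{-A-B}$ as $|z|\to\infty$. Fourier inversion gives $p(x)=\pi^{-1}\im\int_0^{i\infty}e^{-zx}M(z)\,\rd z$. By Jordan's lemma, this improper integral converges locally uniformly in $x>0$, and its path can be turned into $\gamma$. Differentiation gives \eqref{eq:inv}. For $t>0$, the factor $(1-b_it)^{-a_i}$ has argument $\pi a_i$ if $b_it>1$, and all other factors of $M(t)$ are positive. Dominated convergence gives the decay at infinity. This proves (i).

If $n=0$, then $s^AM(-s)$ is analytic at infinity, with a positive value there. Termwise inversion of its series in $1/s$ gives (ii).

In (iii), if $A=1$ and all the $b_i$ equal $b$, then $\sum_iG_i$ is exponential and $p(x)=Ce^{-x/b}$ for $x>0$. Otherwise all singularities of $M$ on $(0,\infty)$ are integrable, and the semicircles can be shrunk to points. Since $\im M\ge0$ there, \eqref{eq:inv} exhibits $p$ as a mixture of exponentials.

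For (iv), put $h(x)=e^{x/b}p(x)$. For every $s>0$, the function $e^{-sx}h(x)$ is positive, convex and integrable on $(0,\infty)$, and so it is nonincreasing. Hence $h$ is nonincreasing, and $\widehat h(s)=O(1/s)$ as $s\downarrow0$. Let $a_*$ and $\lambda_*$ be the total shape and total noncentrality of the $G_i$ of scale $b$. Then
\[
\widehat h(s)=M(1/b-s)+O(1)\sim Cs^{-a_*}e^{\lambda_*/(bs)},\qquad s\downarrow0.
\]
Thus $\lambda_*=0$ and $a_*\le1$.

\subsection{Proof of Lemma \ref{lem:mix}}

Put $\nu=1-A\in[0,1)$. The identity $I_{-\nu}=I_\nu+(2/\pi)\sin(\pi\nu)K_\nu$ and the integral formula for $K_\nu$ \cite[Eqs.~10.27.2 and 10.32.10]{NIST} give
\[
x^{A-1}\Psi_A(xz)=\sum_{k=0}^\infty\frac{x^kz^{\nu+k}}{k!\,\Gamma(\nu+k+1)}+\frac{\sin(\pi\nu)}\pi\int_0^\infty t^{\nu-1}e^{-xt-z/t}\,\rd t.
\]
Since $g\ge0$ is integrable, the second term contributes a completely monotone function to $\mathcal Tg$. This term is absent when $A=1$. The first term contributes the entire function
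\[
F(x)=\sum_{k=0}^\infty m_k\frac{x^k}{k!},\qquad m_k=\int_0^\infty g(z)\frac{z^{\nu+k}}{\Gamma(\nu+k+1)}\,\rd z.
\]
Let $d=2r-2$. For $0\le j\le d$, integrating by parts $j$ times gives
\[
m_{k+d-j}=\int_0^\infty\big((-\partial)^jg\big)(z)\frac{z^{\nu+k+d}}{\Gamma(\nu+k+d+1)}\,\rd z.
\]
The boundary terms vanish, as they are $O(z^{k+d-j+1}e^{-\eta z})$. Given $\xi\in\R^r$, put $P(z)=\sum_{i=0}^{r-1}\xi_iz^{r-1-i}$. Then
\begin{equation}\label{eq:mk}
\sum_{i,j=0}^{r-1}\xi_i\xi_jm_{k+i+j}=\int_0^\infty\big(P(-\partial)^2g\big)(z)\frac{z^{\nu+k+d}}{\Gamma(\nu+k+d+1)}\,\rd z\ge0.
\end{equation}
Since $F^{(i+j)}(x)=\sum_km_{k+i+j}x^k/k!$, we obtain $F\in\HH_r$, and hence $\mathcal Tg\in\HH_r$.

If $A=1$, then $\mathcal Tg=F$, whose Hankel matrix at $0$ is $[m_{i+j}]$. Equality in \eqref{eq:mk} with $\xi\ne0$ would force $P(-\partial)^2g\equiv0$. Then $g$ would be an exponential polynomial and $\widehat g$ would be rational.

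\subsection{Proof of Theorem \ref{thm:sum}}

Suppose that $p_+$ is log-convex. By Lemma \ref{lem:inv}(iv), $\lambda_1=0$ and $p_+$ is nonincreasing. By Lemma \ref{lem:inv}(ii), it follows that $A=a_1+a_2\le1$. Assume from now on that $\lambda_1=0$ and $A\le1$, and write
\[
a=a_1,\qquad c=a_2,\qquad\theta=\frac1{b_2}-\frac1{b_1},\qquad\ell=\frac{\lambda_2}{1-b_2/b_1}.
\]
By \eqref{eq:mgf}, $p_+(x)=Ce^{-x/b_1}q_\ell(\theta x)$, where
\begin{equation}\label{eq:qhat}
\widehat q_\ell(s)=s^{-a}(1+s)^{-c}e^{\ell/(1+s)},\qquad s>0.
\end{equation}
It remains to describe the set $E_r=\{\ell\ge0:q_\ell\in\HH_r\}$.

We use two representations of $q_\ell$. Expanding $\widehat q_\ell(s-1)$ in powers of $1/s$ gives
\begin{equation}\label{eq:series}
e^xq_\ell(x)=\sum_{k=0}^\infty\mu_k(\ell)\frac{x^{A+k-1}}{\Gamma(A+k)},\qquad\mu_k(\ell)=\sum_{j=0}^k\frac{(a)_{k-j}}{(k-j)!}\frac{\ell^j}{j!}.
\end{equation}
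Next, for $0<\delta<1$, let $\gamma_\delta$ be the upper semicircle from $1-\delta$ to $1+\delta$. After an affine change of variable, \eqref{eq:inv} becomes
\begin{equation}\label{eq:contour}
\begin{split}
\pi P(-\partial)^2q_\ell(x)={}&\int_{t>0,\ |t-1|>\delta}P(t)^2e^{-tx}e^{\ell/(1-t)}\rho(t)\,\rd t\\
&+\im\int_{\gamma_\delta}P(z)^2e^{-zx}e^{\ell/(1-z)}e^{i\pi a}z^{-a}(1-z)^{-c}\,\rd z,
\end{split}
\end{equation}
where
\[
\rho(t)=t^{-a}|1-t|^{-c}\times\begin{cases}\sin(\pi a),&0<t<1,\\ \sin(\pi A),&t>1.\end{cases}
\]
No semicircle is needed at $0$, because $a<1$.

The set $E_r$ contains $0$ by Lemma \ref{lem:inv}(iii), and it is closed by \eqref{eq:series}. We claim that it is an interval. Let $\ell\in E_r$ and $\beta>0$, and put $g(z)=e^{-\beta z}q_\ell(z)$. The bounds in Lemma \ref{lem:mix} hold near zero by \eqref{eq:series} and near infinity by \eqref{eq:contour}. The Laplace transform of $x\mapsto x^{A-1}\Psi_A(xz)$ is $s^{-A}e^{z/s}$. Hence, for $s>1/\beta$,
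\[
\widehat{\mathcal Tg}(s)=s^{-A}\,\widehat q_\ell(\beta-1/s)=(\beta s-1)^{-a}\big((1+\beta)s-1\big)^{-c}\exp\Big(\frac{\ell s}{(1+\beta)s-1}\Big).
\]
With $s'=(1+\beta)(\beta s-1)$, we have
\[
1+s'=\beta\big((1+\beta)s-1\big),\qquad\frac s{(1+\beta)s-1}=\frac1{1+\beta}\Big(1+\frac\beta{1+s'}\Big).
\]
Comparison with \eqref{eq:qhat} shows that
\begin{equation}\label{eq:flow}
\mathcal Tg(x)=Ce^{x/\beta}q_{\ell'}\Big(\frac x{\beta(1+\beta)}\Big),\qquad\ell'=\frac{\beta\ell}{1+\beta}.
\end{equation}
Lemma \ref{lem:mix} gives $\ell'\in E_r$. As $\beta$ is arbitrary, $(0,\ell)\subset E_r$, which proves the claim.

The interval is bounded. Indeed, $\ell^{-k}\mu_k(\ell)\le e$ for $\ell\ge1$, and $\ell^{-k}\mu_k(\ell)\to1/k!$ as $\ell\to\infty$. By \eqref{eq:series},
\[
\ell^{A-1}e^{x/\ell}q_\ell(x/\ell)\to x^{A-1}\Psi_A(x)=e^{1+x}f_{A,1,1}(x).
\]
The limit is not log-convex, by Lemma \ref{lem:inv}(iv), while pointwise limits preserve log-convexity. Thus $E_r=[0,\Lambda_r]$ with $\Lambda_r<\infty$. Step 2 of Section \ref{sec:size}, which uses only \eqref{eq:contour} and polynomial inequalities, shows that $\Lambda_r>0$. This proves (i).

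For (ii), let $A=1$ and put $H_k(\ell)=[\mu_{k+i+j}(\ell)]_{i,j=0}^{r-1}$. By \eqref{eq:series}, the Hankel matrix of $e^xq_\ell(x)$ is $\sum_kH_k(\ell)x^k/k!$. The numbers $\mu_k(0)=(a)_k/k!$ are the moments of the beta law with parameters $a$ and $1-a$, so every $H_k(0)$ is positive definite. Moreover $\mu_{k+1}'=\mu_k$, and therefore
\[
H_{k+1}(\ell)=H_{k+1}(0)+\int_0^\ell H_k(u)\,\rd u.
\]
Let $\ell_*$ be the smallest positive zero of $\det H_0$, or $\infty$ if there is none. For $\ell<\ell_*$, the matrix $H_0(\ell)$ is positive definite by continuity. By induction, so is every $H_k(\ell)$. Hence $\ell_*\le\Lambda_r<\infty$.

Suppose that $\ell_*<\Lambda_r$. Apply \eqref{eq:flow} with $\ell=\Lambda_r$ and $\ell'=\ell_*$. Since \eqref{eq:qhat} is not rational, the last part of Lemma \ref{lem:mix} shows that $H_0(\ell_*)$ is positive definite. This is a contradiction, so $\Lambda_r=\ell_*$.

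Finally, the Laguerre generating function \cite[Eq.~18.12.13]{NIST} turns \eqref{eq:qhat} into $\sum_k(-1)^kL_k^{(-a)}(\ell)s^{-k-1}$ for $s>1$. Thus $q_\ell^{(k)}(0)=(-1)^kL_k^{(-a)}(\ell)$. Neither these signs nor the factor $e^x$ changes the Hankel determinant at $0$, so $\det H_0(\ell)=\det[L_{i+j}^{(-a)}(\ell)]$. For $r=2$, this equals $\mu_2-\mu_1^2=\{a-(a+\ell)^2\}/2$.

\subsection{Proof of Theorem \ref{thm:size}}\label{sec:size}

We keep the notation of the previous proof. Only the semicircle in \eqref{eq:contour} can contribute a negative amount, so the question is how well $P(z)^2e^{-zx}$ can concentrate near $z=1$. This point is an endpoint of the support of $\rho$ when $A=1$, and an interior point when $A<1$. This difference produces the two rates in $r$.

\medskip\noindent\emph{Step 1: polynomial inequalities.} We need three classical estimates, whose short proofs we include. If $R$ has degree less than $N$, then
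\begin{align}
\max_{|u|\le N^{-2}}|R(u)|^2&\le CN^{2-2c}\int_0^1|R(u)|^2u^{-c}\,\rd u,\label{eq:edge}\\
\max_{|u|\le N^{-1}}|R(u)|^2&\le CN^{1-c}\int_{-1}^1|R(u)|^2|u|^{-c}\,\rd u,\label{eq:bulk}\\
\max_{|u|\le2}|R(u)|^2&\le C^N\int_0^{1/4}|R(u)|^2\,\rd u.\label{eq:far}
\end{align}
The maxima are over complex discs, and $C$ depends only on $c$.

For $|\alpha|<1$, the orthonormal polynomials for the weight $u^\alpha$ on $(0,1)$ are the Jacobi polynomials \cite[Table 18.3.1 and Eq.~18.5.7]{NIST}
\[
\sqrt{2k+\alpha+1}\,\frac{(\alpha+1)_k}{k!}\sum_{j=0}^k\frac{(-k)_j(k+\alpha+1)_j}{(\alpha+1)_j\,j!}u^j.
\]
For $k<N$ we have $|(-k)_j(k+\alpha+1)_j|\le N^{2j}$. The factor before the sum is $O((k+1)^{\alpha+1/2})$. Expanding $R$ in this basis and using the Cauchy--Schwarz inequality gives
\[
|R(u)|^2\le C_\alpha N^{2\alpha+2}\,\Psi_{\alpha+1}(N^2|u|)^2\int_0^1|R(v)|^2v^\alpha\,\rd v.
\]
The case $\alpha=-c$ is \eqref{eq:edge}. The case $\alpha=0$, applied to $R(u/4)$, gives \eqref{eq:far}, since $\Psi_1(w)\le e^{2\sqrt w}$. For \eqref{eq:bulk}, write $R(u)=R_0(u^2)+uR_1(u^2)$. The integral in \eqref{eq:bulk} then equals
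\[
\int_0^1|R_0(v)|^2v^{-(1+c)/2}\,\rd v+\int_0^1|R_1(v)|^2v^{(1-c)/2}\,\rd v,
\]
and we apply the same estimate to $R_0$ and $R_1$.

\medskip\noindent\emph{Step 2: lower bounds.} For $P\in\mathcal P_r$, $x>0$ and $0<\delta\le1/4$, put
\[
J=\int_0^\infty P(t)^2e^{-tx}\rho(t)\,\rd t,\qquad U=\max_{|z-1|=\delta}|P(z)^2e^{-zx}|.
\]
For $\ell=0$, the right side of \eqref{eq:contour} equals $J$. Let $0\le\ell\le\delta$. Multiply \eqref{eq:contour} by $e^{\ell/\delta}$ and subtract the formula for $\ell=0$. The resulting factor $e^{\ell/\delta+\ell/(1-z)}-1$ is nonnegative on the real part of the path. On $\gamma_\delta$ it has modulus at most $2e^2\ell/\delta$, and $|z^{-a}(1-z)^{-c}|\le2\delta^{-c}$. Since $4\pi e^2<100$,
\[
\pi e^{\ell/\delta}P(-\partial)^2q_\ell(x)\ge J-100\,\ell\,\delta^{-c}U.
\]
Consequently $\Lambda_r\ge\delta/(100C_1)$ whenever $C_1\ge1$ and
\begin{equation}\label{eq:goal}
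U\le C_1\delta^{c-1}J\qquad\text{for all }P\in\mathcal P_r\text{ and }x>0.
\end{equation}

Put $w=r+\lceil\log(1/a)\rceil$. On $(0,1/4)$ we have $\rho\ge\sin(\pi a)\ge2ac\ge ce^{-w}$. By \eqref{eq:far},
\[
U\le C^re^{-3x/4}\int_0^{1/4}P(t)^2\,\rd t\le c^{-1}C^re^{w-x/2}J.
\]
So there is a positive integer $K$, depending only on $c$, such that $U\le J\le\delta^{c-1}J$ for all $x\ge Kw$ and $\delta\le1/4$. It remains to prove \eqref{eq:goal} for $x\le Kw$.

Let $k=4Kw$, and let $E(u)$ be the Taylor polynomial of degree $k$ of $e^{xu/2}$. For $|u|\le1$,
\[
|e^{-xu/2}E(u)-1|\le e^x\frac{(x/2)^{k+1}}{(k+1)!}\le\Big(\frac{e^{5/4}}8\Big)^k\le\frac12.
\]
The polynomial $R(u)=P(1-u)E(u)$ has degree less than $N=k+r$. On the unit disc, $|R(u)|^2$ is within a factor four of $|P(1-u)^2e^{xu}|$. For fixed shapes, $N\asymp r$.

If $A=1$, then $\rho(1-u)\ge\kappa u^{-c}$ on $(0,1)$, and \eqref{eq:edge} gives \eqref{eq:goal} with $\delta=N^{-2}$. If $A<1$, then $\rho(1-u)\ge\kappa|u|^{-c}$ on $(-1,1)$, and \eqref{eq:bulk} gives \eqref{eq:goal} with $\delta=N^{-1}$. In both cases $C_1$ depends only on the shapes. This proves the lower bounds in (i) and (ii), for every $r\ge2$.

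For (iii), fix $r$ and $c$, let $a\le(1-c)/2$, and take $\delta=1/(4w)$. Then $x\delta\le K/4$, and $\rho\ge\kappa\delta^{-c}$ on $(1,1+\delta)$, with $\kappa$ independent of $a$. Equivalence of norms on $\mathcal P_r$, applied to $P(1+\delta u)$, gives
\[
\max_{|z-1|=\delta}|P(z)|^2\le C\delta^{-1}\int_1^{1+\delta}P(t)^2\,\rd t.
\]
Thus \eqref{eq:goal} holds with $C_1$ independent of $a$, and $\Lambda_r\ge\kappa/w$.

\medskip\noindent\emph{Step 3: a scaling limit.} Fix $\tau>0$ and put $\ell=\tau\eps$, where $\eps\to0$. In Step 4 we choose $x$ and $P$, depending on $\eps$, so that
\[
F_\eps(u)=P(1-\eps u)^2e^{\eps xu}
\]
converges locally uniformly in $\mathbb C$ to an entire function $F$. Take $\delta=\eps$ in \eqref{eq:contour} and substitute $z=1-\eps u$. Provided that the real integrals pass to the limit, which we check in each case, $\pi\eps^{c-1}e^xP(-\partial)^2q_\ell(x)$ converges to
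\begin{align*}
\Phi(\tau)={}&\sin(\pi a)\int_1^\infty F(u)u^{-c}e^{\tau/u}\,\rd u+\sin(\pi A)\int_1^\infty F(-u)u^{-c}e^{-\tau/u}\,\rd u\\
&-\im\Big(e^{i\pi a}\int_{\gamma_-}F(u)u^{-c}e^{\tau/u}\,\rd u\Big).
\end{align*}
Here $\gamma_-$ is the lower unit semicircle from $1$ to $-1$, and a term whose sine vanishes is omitted. For every integer $j$,
\[
-\im\Big(e^{i\pi a}\int_{\gamma_-}u^{j-c}\,\rd u\Big)=\frac{\sin(\pi a)+(-1)^j\sin(\pi A)}{j+1-c}.
\]
Write $F(u)=\sum_jF_ju^j$, and let
\[
\mathcal M_\pm(s)=\int_1^\infty F(\pm u)u^{s-1}\,\rd u+\sum_{j=0}^\infty\frac{(\pm1)^jF_j}{s+j}.
\]
This is the meromorphic continuation to the left of $\int_0^\infty F(\pm u)u^{s-1}\,\rd u$. Expanding $e^{\tau/u}$, uniformly on $|u|\ge1$, we obtain
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\sum_{k=0}^\infty\frac{\tau^k}{k!}\big\{\sin(\pi a)\mathcal M_+(1-c-k)+(-1)^k\sin(\pi A)\mathcal M_-(1-c-k)\big\}.
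\end{equation}
If $\Phi(\tau)<0$ and $P\in\mathcal P_r$, then $\Lambda_r<\tau\eps$ for all small $\eps$. We shall use the classical integral
\begin{equation}\label{eq:sine}
\int_0^\infty v^{-1-\sigma}\sin^2v\,\rd v=\frac{2^{\sigma-2}\pi}{\Gamma(1+\sigma)\sin(\pi\sigma/2)},\qquad0<\sigma<2.
\end{equation}

\medskip\noindent\emph{Step 4: upper bounds.} First let $A=1$. Then $\rho$ vanishes on $(1,\infty)$, so \eqref{eq:contour} extends continuously to $x=0$, and a negative value there is enough. Take $x=0$, $N=2r-1$ and $\eps=N^{-2}$, and define $P\in\mathcal P_r$ by
\[
P(\cos^2\vartheta)=\frac{\sin(N\vartheta)}{N\sin\vartheta}.
\]
Then $F(u)=\sin^2(\sqrt u)/u$, and $F_\eps(u)\le1/u$ for $0<u\le1/\eps$. After normalization, the range $0<t<1/2$ contributes $O(\eps^c)$. Dominated convergence applies to the rest. By \eqref{eq:Phi} and \eqref{eq:sine},
\[
\Phi(\tau)=C\sum_{k=0}^\infty\frac{(-\tau)^k}{k!\,(c+1/2)_k(c+1)_k}.
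\]
At $\tau=(2c+1)(c+1)$, the first two terms of the series are $1$ and $-2$. The third is less than $4/5$, and from there the terms alternate and decrease in modulus. Hence $\Phi(\tau)<0$, which proves (i).

Next let $A<1$. Let $N$ be the largest odd integer with $2N\le r$, and let $T_N$ be the Chebyshev polynomial. Take $x=2N$, $\eps=2/N$ and
\[
P(z)=z^N\,\frac{T_N((1-z)/2)}{N(1-z)/2}.
\]
This polynomial has degree $2N-1<r$. With $z=1-\eps u$,
\[
F_\eps(u)=(ze^{1-z})^{2N}\,\frac{T_N(u/N)^2}{u^2}\to F(u)=\frac{\sin^2u}{u^2}.
\]
For real $z>0$ we have $F_\eps(u)\le u^{-2}$. If $z\le3$, this follows from $ze^{1-z}\le1$ and $|T_N|\le1$ on $[-1,1]$. If $z>3$, it follows from $|T_N((1-z)/2)|\le(z-1)^N$ and $z(z-1)e^{1-z}\le6e^{-2}<1$. The range $0<t<1/2$ contributes $O(\eps^{1+c})$, and dominated convergence again applies to the rest. Now
\[
\sin(\pi a)+(-1)^k\sin(\pi A)=2\sin\Big(\pi a+\frac{\pi(c+k)}2\Big)\cos\frac{\pi(c+k)}2,
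\]
so \eqref{eq:Phi} and \eqref{eq:sine} give
\[
\Phi(\tau)=2^c\pi\im\big\{e^{i\pi(a+c/2)}\,\Psi_{2+c}(2i\tau)\big\}.
\]
On the ray $\arg\zeta=\pi/4$ we have $I_\nu(\zeta)\sim e^\zeta/\sqrt{2\pi\zeta}$ \cite[Eq.~10.30.4]{NIST}. By \eqref{eq:Psi}, the expression in braces therefore has argument $2\sqrt\tau+\text{const}+o(1)$ as $\tau\to\infty$. Hence $\Phi$ takes negative values, which proves (ii).

Finally, fix $c$ and let $a\downarrow0$. Since $\Lambda_r\le\Lambda_2$, we may take $r=2$. By Lemma \ref{lem:inv}(iv), the function $v^{c-1}\Psi_c(v)$ is not log-convex. So there is $\tau>0$ such that $\phi(v)=v^{c-1}\Psi_c(\tau v)$ satisfies $(\log\phi)''(1)<0$. Put $\xi=\phi'(1)/\phi(1)$, and take
\[
x=\tfrac12\log(1/a),\qquad\eps=1/x,\qquad P(z)=x(1-z)-\xi.
\]
Then $F_\eps(u)=F(u)=(u-\xi)^2e^u$. The range $0<t<1-\eps$ contributes $O(ax^3e^x)=o(1)$, and dominated convergence applies for $t>1+\eps$. The limit is thus \eqref{eq:Phi} with $a=0$ and $A=c$. Here $\mathcal M_-(s)=\Gamma(s+2)+2\xi\Gamma(s+1)+\xi^2\Gamma(s)$, and the reflection formula gives
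\[
\Phi(\tau)=\pi\{\phi''(1)-2\xi\phi'(1)+\xi^2\phi(1)\}=\pi\phi(1)(\log\phi)''(1)<0.
\]
This proves (iii).

\subsection{Proof of Corollary \ref{cor:limits}}

For $b_1\ne b_2$, the first claim follows from Theorem \ref{thm:sum}, Lemma \ref{lem:inv}(iii) and the fact that $\Lambda_r\to0$ as $r\to\infty$. For $b_1=b_2$, it follows from Lemma \ref{lem:inv}(iii) and (iv).

If the log-convex parameter set were semialgebraic, then $a\mapsto\Lambda_2(a,1/2)$ would be a semialgebraic function, by the Tarski--Seidenberg theorem. A semialgebraic function that tends to zero as $a\downarrow0$ is $O(a^\sigma)$ for some $\sigma>0$; see \cite[Chapter 2]{BCR} for both facts. This contradicts Theorem \ref{thm:size}(iii).

\subsection{Proof of Theorem \ref{thm:shapes}}

Write $Q=X-Y$, where $X=\sum_iG_i$, and let $f$ be the density of $X$.

\medskip\noindent\emph{Necessity in {\rm(ii)}.} Suppose that $p\in\HH_r$, and let $b=\max_ib_i$. By Lemma \ref{lem:inv}(iv), $e^{x/b}p(x)$ is nonincreasing on $(0,\infty)$. If $B=0$, then $p(0+)=0$ by Lemma \ref{lem:inv}(ii), which is impossible.

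Suppose that every $a_i\ge1$. By Lemma \ref{lem:inv}(iv), exactly one positive term has scale $b$, say $G_1$, and it is exponential. With $Q'=Q-G_1$,
\[
e^{x/b}p(x)=b^{-1}\EE\big[e^{Q'/b}\mathbf 1_{\{Q'<x\}}\big].
\]
Since $A>1$, we have $m\ge2$ and $\PP(Q'>0)>0$. The right side is then nondecreasing and nonconstant on $(0,\infty)$, a contradiction.

Finally, for fixed large $t_0$, formula \eqref{eq:inv} gives
\[
p^{(2r-2)}(x)=O(1)+\frac{\sin(\pi A)}\pi\int_{t_0}^\infty t^{2r-2}e^{-tx}|M(t)|\,\rd t,\qquad x\downarrow0.
\]
Here $|M(t)|\sim Ct^{-A-B}$. If $\sin(\pi A)<0$ and $A+B\le2r-1$, the right side tends to $-\infty$, contrary to \eqref{eq:monotone}.

\medskip\noindent\emph{Necessity in {\rm(i)}.} By the above, it remains to exclude $0<B\le2r-2$ for central variables. We factor the law of $Y$ into exponential laws and a mixture of exponential laws. This device is taken from work on bell-shaped densities \cite{Kwasnicki,Simon}.

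Let $k=\lceil B\rceil\le2r-2$ and $\psi(t)=\sum_{j:\,b_j't\ge1}a_j'$. For $1\le l<k$, let $\eta_l=\min\{t:\psi(t)\ge l\}$. The function $\chi(t)=\psi(t)-\#\{l:\eta_l\le t\}$ takes values in $[0,1]$, and
\[
\Theta(s):=\prod_{l=1}^{k-1}\Big(1+\frac s{\eta_l}\Big)\prod_{j=1}^n(1+b_j's)^{-a_j'}=\exp\int_0^\infty\Big(\frac1{s+t}-\frac1t\Big)\chi(t)\,\rd t.
\]
Thus $\Theta$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, and has argument in $[-\pi,0]$ in the upper half-plane. Every such function has the form $c_0+\int_{[0,\infty)}(s+\eta)^{-1}\omega(\rd\eta)$, with $c_0\ge0$ and $\omega$ a positive measure \cite[Corollary 7.4]{SSV}. Since $\Theta(\infty)=0$ and $\Theta(0)=1$, we have $c_0=0$ and $\omega(\{0\})=0$. So $\Theta$ is the Laplace transform of the probability density $g(y)=\int e^{-\eta y}\omega(\rd\eta)$.

Comparing Fourier transforms shows that
\[
p_*(x):=\prod_{l=1}^{k-1}\Big(1-\frac\partial{\eta_l}\Big)p(x)=\int_0^\infty f(x+y)g(y)\,\rd y,\qquad x>0.
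\]
If $p\in\HH_r$, then \eqref{eq:monotone} gives $p_*'\le0$, because $k\le2r-2$. On the other hand, $A>1$, so Lemma \ref{lem:inv}(i) and (ii) show that $f(0+)=0$ and that $f'$ is bounded below on $(0,\infty)$. By Fatou's lemma and Fubini's theorem,
\[
\liminf_{x\downarrow0}p_*'(x)\ge\int_0^\infty f'(y)g(y)\,\rd y=\int\eta\,\widehat f(\eta)\,\omega(\rd\eta)>0.
\]
This is a contradiction.

\medskip\noindent\emph{An estimate for both constructions.} Relabel so that $a_1<1$. It is enough to consider $P$ in the unit sphere $\mathcal S$ of $\mathcal P_r$, for any fixed norm. All constants below are uniform in $P\in\mathcal S$. Scaling and equivalence of norms give $\int_1^{1+u}P(t)^2\,\rd t\ge\kappa u^{2r-1}$ for $0<u\le1$. Taking $u=1/(2+x)$, we get
\begin{equation}\label{eq:tail}
\int_1^{3/2}P(t)^2e^{-tx}\,\rd t\ge\kappa\,v(x),\qquad v(x):=(2+x)^{-2r}e^{-x},\quad x\ge0.
\end{equation}

\medskip\noindent\emph{Sufficiency in {\rm(i)}.} Let $B>d:=2r-2$. Give $G_1$ and all negative terms scale $1$, and give the other positive terms scale $\eps$. Then $X=G_1+\eps W$ with $W\sim\Gamma(A-a_1,1,0)$. The density of $Y$ is $g=f_{B,1,0}$, which we extend by zero.

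For $j<d$, the derivative $g^{(j)}$ is bounded and vanishes at $0$. The derivative $g^{(d)}$ is integrable and is positive near $0+$. Its coefficient in $P(\partial)^2g$ is a square, so $P(\partial)^2g\ge-C$. Define
\[
h_P(x)=\EE\big[(P(\partial)^2g)(G_1-x)\big]\in[-C,\infty],\qquad x\in\R.
\]
Integrating by parts in $p(x)=\int_0^\infty f(x+y)g(y)\,\rd y$ gives
\begin{equation}\label{eq:average}
P(-\partial)^2p(x)=\EE\big[(P(\partial)^2g)(X-x)\big]=\EE\big[h_P(x-\eps W)\big],\qquad x>0.
\end{equation}
In the same way, $h_P$ is the result of applying $P(-\partial)^2$ to the density of $G_1-Y$ on $(0,\infty)$. By \eqref{eq:inv} and \eqref{eq:tail},
\[
h_P(x)=\frac{\sin(\pi a_1)}\pi\int_1^\infty\frac{P(t)^2e^{-tx}}{(t-1)^{a_1}(1+t)^B}\,\rd t\ge\kappa\,v(x),\qquad x>0.
\]

We extend this lower bound slightly to the left of the origin. For $x\ge0$,
\[
h_P(x)=\int_0^\infty f_{a_1,1,0}(x+y)\,(P(\partial)^2g)(y)\,\rd y,
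\]
and $f_{a_1,1,0}$ is decreasing. Apply monotone convergence separately to the positive part and the bounded negative part of $P(\partial)^2g$. This gives $h_P(0)=\lim_{x\downarrow0}h_P(x)\ge\kappa\,v(0)$. By Fatou's lemma, $(P,x)\mapsto h_P(x)$ is lower semicontinuous. Since $\mathcal S$ is compact, there is $\delta>0$ such that $h_P\ge\kappa\,v(0)/2$ on $[-\delta,0]$ for all $P\in\mathcal S$.

As $v$ is decreasing, \eqref{eq:average} now gives
\[
P(-\partial)^2p(x)\ge\frac\kappa2\,v(x)\,\PP(\eps W\le\delta)-C\,\PP(\eps W>x+\delta),\qquad x>0.
\]
By Markov's inequality, $\PP(\eps W>x+\delta)\le2^Ae^{-(x+\delta)/(2\eps)}$. As $\eps\downarrow0$, this is $o(v(x))$ uniformly in $x>0$. Hence $p\in\HH_r$ for all small $\eps$.

\medskip\noindent\emph{Sufficiency in {\rm(ii)}.} Let the positive terms be central, with $b_1=1$ and $b_i=1/2$ for $i\ge2$. Give each negative term scale $1$ and noncentrality $\lambda/n$, so that $Y\sim\Gamma(B,1,\lambda)$. Put $h=P(-\partial)^2f$ and $\varrho(t)=|1-t|^{-a_1}|1-t/2|^{a_1-A}$. Applying \eqref{eq:inv} to $f$, with a semicircle of radius $1/2$ around $2$, gives
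\[
\pi h(x)=\sin(\pi a_1)\int_1^{3/2}P(t)^2e^{-tx}\varrho(t)\,\rd t+O(e^{-3x/2})+\sin(\pi A)\int_{5/2}^\infty P(t)^2e^{-tx}\varrho(t)\,\rd t.
\]
By \eqref{eq:tail}, there is $x_0>0$ such that $h(x)\ge\kappa\,v(x)$ for $x\ge x_0$.

There is also $\sigma\in[0,B)$ such that $h(x)\ge-Cx^{-\sigma}$ on $(0,x_0)$. If $\sin(\pi A)\ge0$, we take $\sigma=0$. Otherwise $A+B>2r-1$, and we choose $\max\{0,2r-1-A\}<\sigma<B$. The last integral is then at most $C\int_0^\infty t^{\sigma-1}e^{-tx}\,\rd t=C\,\Gamma(\sigma)x^{-\sigma}$.

We have
\[
e^\lambda P(-\partial)^2p(x)=\int_0^\infty h(x+y)\,y^{B-1}e^{-y}\,\Psi_B(\lambda y)\,\rd y,
\]
which is positive for $x\ge x_0$. For $0<x<x_0$, the integrand is positive when $y\ge x_0$, so we keep only the ranges $(0,x_0)$ and $(2x_0,3x_0)$. Since $\Psi_B$ is increasing and $\sigma<B$, the integral is at least
\[
\kappa\,\Psi_B(2\lambda x_0)-C\,\Psi_B(\lambda x_0).
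\]
By \eqref{eq:Psi}, $\log\Psi_B(w)\sim2\sqrt w$ as $w\to\infty$. The bound is therefore positive for large $\lambda$, and then $p\in\HH_r$.

\subsection{Proof of Corollary \ref{cor:plane}}

Apply Theorem \ref{thm:sum} with $r=2$, $a_1=a_2=1/2$ and $b_2/b_1=\sigma_Y^2/\sigma_X^2$. The noncentralities are $\lambda_1=\mu_X^2/(2\sigma_X^2)$ and $\lambda_2=\mu_Y^2/(2\sigma_Y^2)$, and $\Lambda_2(1/2,1/2)=(\sqrt2-1)/2$.

\subsection{Proof of Corollary \ref{cor:signature}}

By simultaneous diagonalization, there are linear coordinates in which $Z$ has independent components and the form is a sum of $m$ squares minus a sum of $n$ squares. Conversely, in coordinates that put the form in this shape, we may choose independent components with any means and positive variances. The possible laws of $Z^\top\Omega Z$ are thus exactly the laws \eqref{eq:Q} with all shapes equal to $1/2$, and centred vectors give exactly the central ones.

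We have $A=m/2$ and $B=n/2$, and $\sin(\pi A)<0$ if and only if $m\equiv3\pmod4$. Parts (a) and (b) follow from Lemma \ref{lem:inv}(iii) when $m\le2$, and from Theorem \ref{thm:shapes} when $m\ge3$.

Sufficiency in (c) follows from Lemma \ref{lem:inv}(iii), applied to $Q$ and $-Q$. Conversely, suppose that $p$ is log-convex on both half-lines. If $m+n\ge5$, then $tM(it)$ is integrable on $\R$, so $p\in C^1(\R)$. On each half-line $p$ is positive, convex and integrable. This forces both $p'(0)<0$ and $p'(0)>0$, which is impossible. Hence $m+n\le4$, and part (b), applied to $\Omega$ and $-\Omega$, excludes the signatures $(3,1)$ and $(1,3)$.

\begin{thebibliography}{99}

\bibitem{BB} Balogoun, M. and Bertola, M. Rational solutions of Painlev\'e V from Hankel determinants and the asymptotics of their pole locations. arXiv:2411.08853, 2024.

\bibitem{BCR} Bochnak, J., Coste, M. and Roy, M.-F. \emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

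\bibitem{Bondesson} Bondesson, L. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer, New York, 1992.

\bibitem{CCF} Chen, M., Chen, Y. and Fan, E. Perturbed Hankel determinant, correlation functions and Painlev\'e equations. arXiv:1507.05261, 2015.

\bibitem{CD} Clarkson, P. A. and Dunning, C. Rational solutions of the fifth Painlev\'e equation. Generalised Laguerre polynomials. arXiv:2304.01579, 2023.

\bibitem{GO} Gaunt, R. E. and Ouimet, F. Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499, 2026.

\bibitem{GS} Gaunt, R. E. and Sutcliffe, H. L. The non-central gamma sum and difference distributions: exact distribution and asymptotic expansions. arXiv:2605.15386, 2026.

\bibitem{Hansen} Hansen, B. G. On log-concave and log-convex infinitely divisible sequences and densities. \emph{Ann. Probab.} \textbf{16} (1988), 1832--1839.

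\bibitem{Karlin} Karlin, S. \emph{Total Positivity}. Stanford University Press, Stanford, 1968.

\bibitem{KT} K\"uchler, U. and Tappe, S. On the shapes of bilateral Gamma densities. \emph{Statist. Probab. Lett.} \textbf{78} (2008), 2478--2484.

\bibitem{Kwasnicki} Kwa\'snicki, M. A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.} \textbf{373} (2020), 2255--2280.

\bibitem{NIST} Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, New York, 2010.

\bibitem{SSV} Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, Berlin, 2012.

\bibitem{Simon} Simon, T. Positive stable densities and the bell-shape. \emph{Proc. Amer. Math. Soc.} \textbf{143} (2015), 885--895.

\bibitem{Yu} Yu, Y. The shape of the noncentral $\chi^2$ density. arXiv:1106.5241, 2011.

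\end{thebibliography}
\end{document}
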